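# A Sharp Correlation Limit for Hotelling Deflation on Symmetric Spiked Tensors

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous déterminons la corrélation maximale $\alpha$ entre $r$ composantes que tolère la déflation de Hotelling. À l'ordre quatre, le seuil est exactement $r\alpha^3=1$, et aucune autre méthode ne peut le dépasser.

**Abstract.** This paper determines how strongly the $r$ components of a symmetric spike may be correlated before Hotelling deflation stops recovering them. Let $\alpha$ bound their pairwise correlations. At order four the threshold is exactly $r\alpha^3=1$. Below it, deflation recovers almost all components, at a signal-to-noise ratio independent of the rank and the dimension. At the threshold we construct two spikes that have the same tensor and mutually almost orthogonal components, so no other estimator can go further. The guarantee extends to every even order $d$ under the condition $r\alpha^{d-1}<1$. At order three we construct an optimal obstruction at $r\alpha^{5/2}=1$.

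## 1 Introduction

Tensor methods are attractive for parameter estimation because the terms of a decomposition $\sum_{i\le r}\beta_i x_i^{\otimes d}$ can be identified even when the $x_i$ are not orthogonal. The simplest way to look for them is Hotelling deflation, which repeatedly computes and subtracts a rank-one approximation. For correlated components this procedure is inexact, and a subtraction can even raise the rank [2].

Seddik, Goulart and Guillaud [1] studied deflation under Gaussian noise, with fixed correlations and a dimension $n\to\infty$. Assuming that the estimated weights and alignments converge, they derived equations for the limits. They remark that deflation can be adequate for small correlations, and observe that it degrades when components have similar weights. Related equations were obtained for asymmetric tensors [3] and for joint rank-$r$ approximation [4].

However, these works do not say how small the correlations must be. Write $\alpha$ for a bound on all $|\langle x_i,x_j\rangle|$, $i\ne j$. The known guarantees for greedy deflation [5, 6] require a tensor close in spectral norm to an orthogonally decomposable one. No guarantee that recovers every component in $r$ steps can hold beyond $r\asymp\alpha^{-d/2}$ on the basis of $\alpha$ alone (see Section 4). The overcomplete guarantees of [7] impose further conditions, which hold for random components. Random components of order four meet a well-known barrier at $r\approx n^2$ (see [8]), which corresponds to $r\approx\alpha^{-4}$. The uniqueness criterion of [9] uses only $\alpha$, but needs $r=O(1/\alpha)$.

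Our aim is to locate the worst-case limit. At order four it is neither $\alpha^{-2}$ nor $\alpha^{-4}$, but $r=\alpha^{-3}$, with constant one. We give an example at this value that defeats every estimator, and prove that plain deflation succeeds below it. Only components of nearly equal weight count towards the limit, which gives a quantitative form to the observation of [1]. We use neither the convergence assumption nor the equations of [1].

The examples are assembled from known objects: mutually unbiased bases given by quadratic phases [10] and by nets [11], frames supported on the blocks of a design [12], and additive polynomials as used in rank-metric codes [13]. Their parameters are those at which affine subspaces saturate the finite-field Stein–Tomas inequality [14]. To our knowledge, the resulting thresholds and the matching analysis of deflation are new.

## 2 Spiked tensor and deflation

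For a symmetric tensor $T$ of order $d$, we write $T\cdot u^d=\langle T,u^{\otimes d}\rangle$. Its spectral norm is $\|T\|=\max_{\|u\|=1}|T\cdot u^d|$, and its Frobenius norm is $\|T\|_F$. The observation is
$$
S=\sum_{i=1}^r\beta_i x_i^{\otimes d}+N,
$$
where $\beta_i>0$, the $x_i\in\mathbb R^n$ are unit vectors, and $\alpha_{ij}=\langle x_i,x_j\rangle$. The family has *coherence at most $\alpha$* if $|\alpha_{ij}|\le\alpha$ for all $i\neq j$. Expanding the square then gives, for all real $c_i$,
$$
\Big\|\sum_i c_ix_i\Big\|^2\le\sum_i c_i^2+\alpha\Big(\sum_i|c_i|\Big)^2. \tag{1}
$$

The *Gaussian model* of [1] is $N=W/\sqrt n$, with $W$ a standard symmetric Gaussian tensor. There, $\limsup_n\|N\|\le C_d$ almost surely, by [15] and Gaussian concentration. Our guarantee depends on $N$ only through $\|N\|$.

We take the deflation rule of [1]. Starting from $S_1=S$, set
$$
u_k\in\operatorname*{arg\,max}_{\|u\|=1}S_k\cdot u^d,\qquad
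\lambda_k=S_k\cdot u_k^d,\qquad
S_{k+1}=S_k-\lambda_ku_k^{\otimes d}. \tag{2}
$$
Ties are broken arbitrarily. The objective has no absolute value, and our analysis relies on this.

For the lower bounds, an *estimator* is any procedure, possibly randomized, that maps $S$ to $r$ unit vectors. It *finds* a component $x$ if one of its outputs satisfies $|\langle u,x\rangle|\ge3/4$. For unit vectors, $\langle u,x\rangle^2+\langle u,z\rangle^2\le1+|\langle x,z\rangle|$. Hence one output cannot find two vectors whose correlation is below $1/8$ in absolute value.

Throughout, $q$ is a power of two, $\mathbb F$ is the field with $q$ elements, and $\chi:\mathbb F\to\{\pm1\}$ is a nontrivial additive character.

## 3 Main results

### 3.1 One tensor, two incoherent spikes

Our first result is the example that sets the limit.

**Theorem 3.1.** *Let $r=q^3+q^2$. There are two families of unit vectors $(x_i)_{i\le r}$ and $(z_i)_{i\le r}$ in $\mathbb R^{q^2}$, each of coherence at most $\alpha=1/q$, such that*
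$$
X:=\sum_{i=1}^r x_i^{\otimes4}=\sum_{i=1}^r z_i^{\otimes4},
\qquad \max_{i,j}|\langle x_i,z_j\rangle|\le q^{-1/2}.
$$
*Here $r\alpha^3=1+1/q$ and $\|X\|\le3$. Consider the Gaussian model with $q\ge128$, any $n\ge q^2$ and any common weight $\beta$. For one of the two spikes, any given estimator finds at most $r/2$ components in expectation.*

*Proof.* Index the coordinates by $v=(s,y)\in\mathbb F^2$, with standard basis $\mathbf e_v$. The first family consists of the $q^2$ vectors $\mathbf e_v$ and the $q^3$ vectors
$$
x_{a,b,c}(s,y)=q^{-1}\chi(asy+bs+cy),\qquad a,b,c\in\mathbb F.
$$
For each fixed $a$ these form an orthonormal basis. If $a\ne0$, summing first over $y$ gives $\sum_{s,y}\chi(asy+bs+cy)=\pm q$. The family is therefore a union of $q+1$ orthonormal bases, with coherence $1/q$.

For the second family, write each of the $q^2+q$ affine lines of $\mathbb F^2$ as $\ell=v_\ell+D_\ell$, with $D_\ell$ a subspace. For each of the $q$ additive characters $\psi$ of $D_\ell$, put
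$$
z_{\ell,\psi}=q^{-1/2}\sum_{v\in D_\ell}\psi(v)\,\mathbf e_{v_\ell+v}.
$$
Vectors on the same line are orthonormal, and distinct lines share at most one point. The coherence is thus $1/q$. The bound on $|\langle x_i,z_j\rangle|$ follows from the sizes of the entries and supports.

We compare the two tensors at the entry $(v_1,\dots,v_4)$, with $v_j=(s_j,y_j)$. Both vanish unless $\sum_jv_j=0$. In that case the four points are $v,\,v+h,\,v+k,\,v+h+k$, and in characteristic two
$$
\sum_j s_jy_j=h_1k_2+h_2k_1=\det(h,k).
$$
The entry of the first tensor is therefore
$$
q^{-1}\mathbf 1\{\text{the points are collinear}\}+\mathbf 1\{\text{the points coincide}\}.
$$
The entry of the second is $q^{-1}$ times the number of lines containing all four points. These agree, because each point lies on $q+1$ lines.

For a unit vector $u$, let $\rho_i=\langle x_i,u\rangle$. Applying (1) with $c_i=\rho_i^3$, and then Cauchy–Schwarz, gives $\sum_i\rho_i^4\le1+\alpha\sum_i\rho_i^2=2+1/q$.

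Finally, the two spikes generate the same observation, and each output finds at most one of the $2r$ vectors. The two expected counts add up to at most $r$. ∎

The model of [1] asks for all $\alpha_{ij}\neq0$. This is obtained by applying a generic linear map close to the identity to both families. The tensors remain equal, while the weights and coherences change arbitrarily little.

### 3.2 Associated matrices

We now prepare the matching guarantee. Let $d=2p\ge4$, and consider $m$ unit vectors of coherence at most $\alpha$. For a unit vector $u$, write
$$
\rho_i=\langle x_i,u\rangle,\qquad f(u)=\sum_i\rho_i^d,\qquad t=\max_i|\rho_i|,\qquad \Delta=\alpha^2+m\alpha^d.
$$
The function $f$ can be very large far from all components. The two lemmas below confine this effect to nonnegative forms of small Frobenius norm.

Put $y_i=x_i^{\otimes(p-1)}$. Given a symmetric matrix $\Lambda$ and a number $\gamma\ge\max_i\|\Lambda y_i\|^2$, define
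$$
M_\Lambda=\sum_i(\Lambda y_i\otimes x_i)(\Lambda y_i\otimes x_i)^\top,
\qquad B_\Lambda=(M_\Lambda-\gamma I)_+,
$$
where the subscript $+$ denotes the positive part. Then
$$
M_\Lambda\preceq\gamma I+B_\Lambda,\qquad
\|B_\Lambda\|_F\le\|\Lambda\|^2\sqrt{m\Delta}. \tag{3}
$$
To check the second bound, let $O$ be the off-diagonal part of the Gram matrix of the vectors $\Lambda y_i\otimes x_i$. This Gram matrix has the same nonzero eigenvalues as $M_\Lambda$, and is dominated by $\gamma I+O$. Weyl's monotonicity principle gives $\|B_\Lambda\|_F\le\|O\|_F$. If $\Gamma$ is the Gram matrix of the $y_i$, then $\|O\|_F\le\alpha\|\Lambda\|^2\|\Gamma\|_F$ and $\|\Gamma\|_F^2\le m+m^2\alpha^{d-2}$.

In what follows, $\|b\|_F$ is the Frobenius norm of the symmetric tensor representing a form $b$ of degree $d$. Symmetrizing a tensor does not increase its Frobenius norm.

**Lemma 3.2.** *Suppose $\Delta\le1$. There is a form $b_1\ge0$ of degree $d$, with $\|b_1\|_F^2\le m\Delta$, such that $f\le1+b_1$ on the sphere. Moreover, for a constant $C$ depending only on $d$,*
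$$
f(u)\le t^d+(1-t^2)^2+b_1(u)+C\Delta^{1/d}
\qquad\text{whenever } b_1(u)\le1. \tag{4}
$$

*Proof.* Take $\Lambda=I$ and $\gamma=1$ in (3), and let $b_1(u)=\langle u^{\otimes p},B_Iu^{\otimes p}\rangle$. Only (4) remains to be shown.

Choose $i$ with $|\rho_i|=t$, and write $u=\rho_ix_i+w$, so that $w\perp x_i$. Set
$$
\zeta=u^{\otimes p}-\rho_i^px_i^{\otimes p}-w^{\otimes p}.
$$
The matrix $M_I-B_I$ is positive semidefinite and dominated by both $I$ and $M_I$. Hence
$$
\sqrt{f(u)-b_1(u)}\le\sqrt{t^d+(1-t^2)^p}+\Big(\sum_j\langle x_j^{\otimes p},\zeta\rangle^2\Big)^{1/2}.
$$
The term $j=i$ vanishes. For $j\ne i$, with $g=\rho_i\alpha_{ij}$,
$$
|\langle x_j^{\otimes p},\zeta\rangle|=|\rho_j^p-g^p-(\rho_j-g)^p|
\le(p+1)\,\alpha\,(|\rho_j|+\alpha)^{p-1}.
$$
Since $f(u)\le2$, Hölder's inequality bounds the sum of squares by $O_d\big((m\alpha^d)^{2/d}\big)$. Squaring gives (4). ∎

By (4), a point where $f$ is near one and $b_1$ is small has $t$ near one or near zero. Theorem 3.1 realizes the second alternative. The next lemma excludes it below the threshold.

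**Lemma 3.3.** *For every $c_1\in(0,1)$ there is $\theta\in(0,1)$ with the following property. If $\alpha+m\alpha^{d-1}\le c_1$, there is a form $b_2\ge0$ of degree $d$, with $\|b_2\|_F^2\le9m\alpha$, such that*
$$
t\le\theta\ \text{ and }\ b_2(u)\le\theta\quad\Longrightarrow\quad f(u)\le1-\theta.
$$

*Proof.* Fix $c_2\in(c_1,1)$, and take $L\ge1$ so large that
$$
\sqrt{c_2}+2L^{-1/2}<1,\qquad \frac{c_2}{1+1/L}>c_1. \tag{5}
$$
The matrix $F=\alpha\sum_jy_jy_j^\top$ satisfies $y_i^\top Fy_i\le c_1$. Let $P$ be its spectral projector for $(L,\infty)$, and let $Y=(I-P)F$. Then
$$
0\preceq Y\preceq LI,\qquad \|Py_i\|^2\le1/L,\qquad y_i^\top Yy_i\le c_1.
$$
Apply (3) to $P$ with $\gamma=1/L$, and to $Q=(I+Y/L^2)^{1/2}$ with $\gamma=1+c_1/L^2$. Writing $\xi=u^{\otimes(p-1)}$, define
$$
b_2(u)=\langle\xi\otimes u,\,B_P(\xi\otimes u)\rangle
+\langle Q^{-1}\xi\otimes u,\,B_Q(Q^{-1}\xi\otimes u)\rangle.
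$$
The norm bound holds because $\Delta\le\alpha$, $\|Q\|^2\le2$ and $\|Q^{-1}\|\le1$.

We bound $f$ twice in terms of $h=\xi^\top Y\xi$. First let $a_i=\langle y_i,(I-P)\xi\rangle$ and $f'=\sum_i\rho_i^2a_i^2$. We have $|a_i|\le t+L^{-1/2}$ and $\alpha\sum_ia_i^2=h$. Since $f'=\langle u,\sum_i\rho_ia_i^2x_i\rangle$, inequality (1) and Cauchy–Schwarz give $f'^2\le f'(\max_ia_i^2+h)$. By (3), we also have $\sum_i\rho_i^2\langle Py_i,\xi\rangle^2\le1/L+b_2(u)$. The triangle inequality applied to $\rho_i^p=\rho_ia_i+\rho_i\langle Py_i,\xi\rangle$ yields
$$
\sqrt{f(u)}\le\sqrt h+2L^{-1/2}+t+\sqrt{b_2(u)}. \tag{6}
$$

Second, evaluate (3) for $Q$ at the vector $Q^{-1}\xi\otimes u$. Using $Q^{-2}\preceq I-Y/(L^2+L)$, we get
$$
f(u)\le\Big(1+\frac{c_1}{L^2}\Big)\xi^\top Q^{-2}\xi+b_2(u)
\le1-\frac1{L^2}\Big(\frac h{1+1/L}-c_1\Big)+b_2(u). \tag{7}
$$
Use (6) when $h\le c_2$ and (7) otherwise. By (5), the claim holds for all small enough $\theta$. ∎

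### 3.3 Recovery below the limit

We restrict only the number of components having nearly the same weight.

**Assumption 3.4 (Subcritical correlations).** Fix $c,\omega\in(0,1)$ and $\kappa\ge1$. The components have coherence at most $\alpha$, their weights lie in $[\beta,\kappa\beta]$, and
$$
\alpha^{d-1}\,\#\{i:(1-\omega)\mu<\beta_i\le\mu\}\le c\qquad\text{for all }\mu>0.
$$

The last condition holds in particular when $r\alpha^{d-1}\le c$.

**Theorem 3.5.** *Let $d\ge4$ be even and $\varepsilon>0$. There is $\delta=\delta(d,c,\omega,\kappa,\varepsilon)>0$ with the following property. Suppose that Assumption 3.4 holds, that $\alpha\le\delta$, and that $\|N\|\le\delta\beta$. Then at least $(1-\varepsilon)r$ of the first $r$ steps of (2) can be assigned to distinct components $\pi(k)$ so that*
$$
|\langle u_k,x_{\pi(k)}\rangle|\ge1-\varepsilon,\qquad
|\lambda_k-\beta_{\pi(k)}|\le\varepsilon\beta.
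$$

*Proof.* Normalize $\beta=1$. It suffices to prove the conclusion eventually along every sequence of instances with $\alpha\to0$ and $\nu:=\|N\|\to0$. All $o(\cdot)$ and $O(\cdot)$ terms refer to such a sequence.

A bounded number of intervals $((1-\omega)\mu,\mu]$ cover $[1,\kappa]$, so $r\alpha^d=O(\alpha)$. The Gram matrix of the tensors $x_i^{\otimes d}$ is therefore $I+o(1)$ in operator norm. Writing $X_J=\sum_{i\in J}\beta_ix_i^{\otimes d}$, we obtain, for every set $J$ and tensor $E$,
$$
\|X_J\|_F^2=(1+o(1))\sum_{i\in J}\beta_i^2,\qquad
\sum_i(E\cdot x_i^d)^2\le2\|E\|_F^2. \tag{8}
$$
Let $\theta$ come from Lemma 3.3 with $c_1=(1+c)/2$, and fix
$$
\tau_0=\frac1{20d},\qquad \sigma=\tfrac15\min(\omega\theta,\theta^2\tau_0).
$$

We let (2) run past step $r$ if necessary, and divide the run into stages. Put $R_k=S_k-N$. A stage at level $\mu\in[1,\kappa]$ begins at a step $k_0$ where
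$$
R_{k_0}=X_A+E,\qquad \beta_i\le\mu\ \text{ for } i\in A,\qquad \|E\|_F^2=o(r). \tag{9}
$$
It consists of the steps $K=\{k_0,\dots,k_1-1\}$, where $k_1$ is the first $k\ge k_0$ with $\lambda_k<(1-2\sigma)\mu$. Initially (9) holds with $A=\{1,\dots,r\}$, $E=0$ and $\mu=\kappa$. We analyze one stage, rescaled so that $\mu=1$.

*Step 1: the error forms are small along the run.* For $k\in K$ we have $\lambda_k\ge1/2$, and
$$
\|R_{k+1}\|_F^2=\|R_k\|_F^2-\lambda_k^2+2\lambda_k\,N\cdot u_k^d
=\|R_k\|_F^2-(1+O(\nu))\lambda_k^2. \tag{10}
$$
Thus $K$ is finite and $\sum_K\lambda_k^2=O(r)$. The tensor $T=\sum_K\lambda_ku_k^{\otimes d}=R_{k_0}-R_{k_1}$ has norm $\|T\|_F=O(\sqrt r)$.

The summands of $T$ have nonnegative inner products, because $d$ is even. Changing their signs cannot increase the norm. Every form $b$ of degree $d$ therefore satisfies
$$
\sum_{k\in K}\lambda_k|b(u_k)|\le\|b\|_F\|T\|_F.
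$$
Take $f$, $t$, $\Delta$ and $b_1$ from Lemma 3.2 for the family $A$. Take $b_2$ from Lemma 3.3 for the subfamily $A_0=\{i\in A:\beta_i>1-\omega\}$. Then
$$
e_k:=|E\cdot u_k^d|+\nu+b_1(u_k)+b_2(u_k)+C\Delta^{1/d}
\quad\text{satisfies}\quad\sum_{k\in K}\lambda_ke_k=o(r). \tag{11}
$$
We also record that
$$
\lambda_k\le X_A\cdot u_k^d+|E\cdot u_k^d|+\nu-\sum_{k_0\le j<k}\lambda_j\langle u_j,u_k\rangle^d, \tag{12}
$$
where every subtracted term is nonnegative. In particular, $\lambda_k$ and $f(u_k)$ are both at most $1+e_k$. Let $K'=\{k\in K:e_k\le\sigma\}$. By (11),
$$
\sum_{k\in K\setminus K'}\big(1+\lambda_k^2+\lambda_kf(u_k)\big)=o(r). \tag{13}
$$

*Step 2: the steps in $K'$ select distinct components.* Fix $k\in K'$. Let $t_k$ be the value of $t$ at $u_k$, and put $\tau_k=1-t_k^2$. We have
$$
X_A\cdot u^d\le(1-\omega)f(u)+\omega\sum_{i\in A_0}\langle x_i,u\rangle^d.
$$
If $t_k\le\theta$, the two lemmas and (12) would give $\lambda_k\le1-\omega\theta+\sigma<1-2\sigma$. Hence $t_k>\theta$.

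Let $\pi(k)\in A$ attain $t_k$. By (4) and (12),
$$
\sum_{i\in A\setminus\{\pi(k)\}}\langle x_i,u_k\rangle^d\le\tau_k^2+e_k,
\qquad \lambda_k\le\beta_{\pi(k)}t_k^d+\tau_k^2+e_k. \tag{14}
$$
It follows that $1-2\sigma\le t_k^4+\tau_k^2+\sigma=1-2t_k^2\tau_k+\sigma$, so $\tau_k\le\tau_0$. Inequality (14) then forces $\beta_{\pi(k)}\ge1/2$, and gives
$$
\lambda_k\le\beta_{\pi(k)}-\tau_k/4+e_k. \tag{15}
$$
The map $\pi$ is injective. Indeed, $\pi(j)=\pi(k)$ with $j<k$ would imply $|\langle u_j,u_k\rangle|\ge1-2\tau_0$. Then (12) would give $\lambda_k\le1+\sigma-(1-2\sigma)(1-2\tau_0)^d<1/2$.

*Step 3: errors do not accumulate.* For $i\in A$, let $D_i$ be the sum of $\lambda_k\langle u_k,x_i\rangle^d$ over $k\in K$, leaving out the step assigned to $i$ if there is one. From (11), (13) and (14),
$$
\sum_{i\in A}D_i\le2\tau_0\sum_{k\in K'}\tau_k+o(r). \tag{16}
$$
Put $g_i=|E\cdot x_i^d|+\nu$, so that $\sum_ig_i=o(r)$ by (8). If $k_0\le k\le k_1$ and $i\in A$ has not been selected before step $k$, optimality of $u_k$ gives
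$$
\lambda_k\ge S_k\cdot x_i^d\ge\beta_i-g_i-D_i. \tag{17}
$$
Comparing with (15), we find $\tau_k/4\le e_k+g_{\pi(k)}+D_{\pi(k)}$. Sum over $K'$, and use the injectivity of $\pi$, (16) and $2\tau_0<1/4$. This gives the first of the following estimates, and (15)–(17) then give the others:
$$
\sum_{k\in K'}\tau_k=o(r),\qquad \sum_{i\in A}D_i=o(r),\qquad
\sum_{k\in K'}|\lambda_k-\beta_{\pi(k)}|=o(r). \tag{18}
$$

*Step 4: passing to the next level.* Let $J=A\setminus\pi(K')$. Equations (8), (10), (13) and (18) give $\|R_{k_1}\|_F^2=\sum_J\beta_i^2+o(r)$. Moreover,
$$
\langle R_{k_1},X_J\rangle\ge\sum_{i\in J}\beta_i(\beta_i-g_i-D_i)=\sum_{i\in J}\beta_i^2-o(r).
$$
Consequently $\|R_{k_1}-X_J\|_F^2=o(r)$.

By (17) at $k=k_1$, each $i\in J$ with $\beta_i>1-\sigma$ has $g_i+D_i\ge\sigma$. There are only $o(r)$ such indices. We discard them and absorb their terms into $E$, as (8) allows. This establishes (9) at step $k_1$ and level $(1-\sigma)\mu$.

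After a bounded number of stages, the level is below the smallest weight and $A$ is empty. By then all but $o(r)$ components have been selected, each once, and only $o(r)$ other steps have occurred. In particular, only $o(r)$ of these steps come after step $r$. Markov's inequality applied to (18) completes the proof. ∎

At order four, the two theorems meet.

**Corollary 3.6 (Sharp threshold).** *Let $d=4$, let all weights equal $\beta$, and fix $\varepsilon\in(0,1/2)$.*

1. *For every $c<1$ there are $r_0$ and $\beta_0$ with the following property. In the Gaussian model with fixed $r\ge r_0$, $\beta\ge\beta_0$ and $r\alpha^3\le c$, almost surely for all large $n$, the $r$ deflation steps recover at least $(1-\varepsilon)r$ components with alignment at least $1-\varepsilon$.*
2. *For every $c>1$ there are arbitrarily large $r$ with the following property. For every $\beta$, every $n\ge r$ and every estimator, some spike with $r\alpha^3\le c$ has at most $r/2$ components found in expectation in the Gaussian model.*
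3. *For large $q$, the spike $\beta\sum_ix_i^{\otimes4}$ of Theorem 3.1 admits a deterministic perturbation $N$, with $\|N\|\le\varepsilon\beta$, under which at least $(1-\varepsilon)r$ of the $r$ deflation outputs satisfy $\max_i|\langle u_k,x_i\rangle|\le\varepsilon$.*

*Proof.* The first two claims follow from Theorems 3.5 and 3.1. For the third, take $\beta=1$, $\omega=\varepsilon/6$ and $N=-2\omega\sum_{j\le r/2}z_j^{\otimes4}$. Then $\|N\|\le2\omega\|X\|\le\varepsilon$.

The observation is also a noiseless spike with components $z_j$, half of weight $1$ and half of weight $1-2\omega$. This spike satisfies Assumption 3.4 with $c=3/4$. By Theorem 3.5 with accuracy $\varepsilon^2/8$, at least $(1-\varepsilon)r$ outputs lie within distance $\varepsilon/2$ of some $\pm z_j$. Their alignments with all the $x_i$ are at most $\varepsilon/2+q^{-1/2}$. ∎

### 3.4 Other orders

At order three, we locate the point at which two almost orthogonal spikes can become arbitrarily close in spectral norm.

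**Theorem 3.7.** *Let $(x_i)_{i\le r}$ and $(z_i)_{i\le r}$ be families of unit vectors, each of coherence at most $\alpha$. Put $\nu=\|\sum_ix_i^{\otimes3}-\sum_iz_i^{\otimes3}\|$. Then*
$$
\frac1r\sum_j\max_i|\langle x_i,z_j\rangle|\ge1-r\alpha^{5/2}-r\alpha^3-\sqrt\alpha-\nu. \tag{19}
$$
*Conversely, for $r=q^5$ and $\alpha=q^{-2}$, so that $r\alpha^{5/2}=1$, there are such families with $\nu\le12q^{-1/2}$ and $\max_{i,j}|\langle x_i,z_j\rangle|\le1/q$.*

*Proof.* For a unit vector $u$, apply (1) with $c_i=\rho_i|\rho_i|$. The sum $\phi=\sum_i|\rho_i|^3$ satisfies $\phi^2\le t\phi+\alpha(\sum_i\rho_i^2)^2$, whence $\phi\le t+\sqrt\alpha\sum_i\rho_i^2$. At $u=z_j$ we also have $\phi\ge1-r\alpha^3-\nu$. Averaging over $j$ proves (19), since
$$
\sum_{i,j}\langle x_i,z_j\rangle^2\le\Big\|\sum_ix_ix_i^\top\Big\|_F\Big\|\sum_jz_jz_j^\top\Big\|_F\le r+r^2\alpha^2.
$$

For the construction, consider the $q^3$ additive subgroups
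$$
U_{a,c,e}=\{(s,y,z,w)\in\mathbb F^4:\ z=as^2+cs,\ \ w=ay+es\},\qquad a,c,e\in\mathbb F.
$$
Each has $q^2$ points. A point with $s\ne0$ lies in exactly $q$ of them, and two distinct subgroups share at most one such point.

Give each point $v$ with $s\neq0$ a *shared* basis vector $\mathbf e_v$. For $v\in U$, let $\mathbf e_v^U=\mathbf e_v$ if $s\neq0$. If $s=0$, let $\mathbf e_v^U$ be a new *private* basis vector, used only for the pair $(U,v)$. For each character $\psi$ of $U$, define
$$
x_{U,\psi}=q^{-1}\sum_{v\in U}\psi(v)\,\mathbf e_v^U.
$$
These $q^5$ unit vectors have coherence at most $q^{-2}$. Define the second family by exchanging the coordinates $y$ and $z$, with fresh private vectors. Two subgroups from different families share at most one point for each $s$. This gives the cross-correlation bound $1/q$.

Orthogonality of characters gives
$$
\sum_{U,\psi}x_{U,\psi}^{\otimes3}
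=q^{-1}\sum_U\ \sum_{\substack{v_1,v_2,v_3\in U\\v_1+v_2+v_3=0}}\mathbf e^U_{v_1}\otimes\mathbf e^U_{v_2}\otimes\mathbf e^U_{v_3}. \tag{20}
$$
Take a triple of shared points with sum zero. Its first coordinates are nonzero and distinct. Hence there are unique coefficients such that its three points satisfy
$$
z=as^2+cs,\qquad y=bs^2+c's,\qquad w=gs^2+c''s.
$$
The triple lies in some $U$, necessarily unique, exactly when $g=ab$. This condition is symmetric in $y$ and $z$, so the two tensors agree on the shared coordinates.

It remains to bound, at a unit vector $u$, the terms of (20) that involve a private coordinate. Write $u_U(v)=|\langle u,\mathbf e_v^U\rangle|$. At the cost of a factor three, we may suppose that $v_1$ is private.

If $v_1=0$, then $v_2=v_3$. A coordinate is used by at most $q$ subgroups, and a pair of distinct coordinates by at most one. Therefore
$$
\sum_Uu_U(0)\sum_{v\in U}u_U(v)^2\le\Big(\sum_U\Big(\sum_{v\in U}u_U(v)^2\Big)^2\Big)^{1/2}\le\sqrt q.
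$$
If $v_1\ne0$, then $v_2$ and $v_3$ are distinct and have the same first coordinate $s$. Let $n_s$ be the squared norm of $u$ on the basis vectors with first coordinate $s$. For fixed $s$, each pair $(U,v_1)$ occurs in $q$ triples, and each pair of coordinates $(\mathbf e^U_{v_2},\mathbf e^U_{v_3})$ in at most one. By Cauchy–Schwarz these triples contribute at most $\sqrt q\,n_s$, and $\sum_sn_s\le1$.

The private terms of either tensor thus have spectral norm at most $3q^{-1}\cdot2\sqrt q=6q^{-1/2}$. ∎

Our last example applies at every order. With a rank of order $\alpha^{-d}$, it leaves only a vanishing fraction of the components recoverable.

**Proposition 3.8.** *Let $d\ge3$, $q\ge2^{d+3}$ and $r=q^d$. There are $q$ families of $r$ unit vectors in $\mathbb R^{q^2}$ with the same sum of $d$th tensor powers, whose union has coherence at most $2^{d-1}r^{-1/d}$. In the Gaussian model with any common weight, for one of these spikes, any given estimator finds at most $r/q$ components in expectation.*

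*Proof.* For an additive polynomial $P(s)=\sum_{j=0}^{d-1}a_js^{2^j}$ and $b\in\mathbb F$, let
$$
x_{P,b}=q^{-1/2}\sum_{s\in\mathbb F}\chi(bs)\,\mathbf e_{(s,P(s))}.
$$
Group these vectors into families according to $a_{d-1}$. Vectors with the same $P$ are orthonormal, and distinct polynomials agree at no more than $2^{d-1}$ points. This proves the coherence bound.

The entry of a family's tensor at $((s_j,y_j))_{j\le d}$ vanishes unless $\sum_js_j=0$. In that case it equals $q^{1-d/2}$ times the number of its polynomials with $P(s_j)=y_j$ for all $j$. The $s_j$ then lie in an $\mathbb F_2$-subspace $V$ of dimension $d-1$. The polynomial $P_V(s)=\prod_{v\in V}(s-v)$ is additive and monic of degree $2^{d-1}$ [16, §3.4]. Adding scalar multiples of $P_V$ gives bijections between the families that preserve all the values $P(s_j)$. The tensors are therefore equal.

Each output finds at most one of the $qr$ vectors, which proves the last claim. ∎

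## 4 Discussion

At order four, Hotelling deflation tolerates, to leading order, as much worst-case correlation as any estimator. A more elaborate method, such as orthogonalized deflation or joint approximation, cannot move the threshold $r\alpha^3=1$. Corollary 3.6(3) also limits the proposal in [1] to infer the alignments from the deflation output. At the threshold, and up to an arbitrarily small perturbation, the same output is compatible with alignments near one and with alignments near zero.

The exceptional steps in Theorem 3.5 cannot be removed. Take unit weights, no noise, and $x_i=\sqrt\alpha\,\mathbf e_0+\sqrt{1-\alpha}\,\mathbf e_i$, with $\alpha\to0$ and $r\alpha^{d/2}\to\infty$. Then $f(\mathbf e_0)=r\alpha^{d/2}$, while $|f(u)|^{1/d}\le|\langle u,\mathbf e_0\rangle|(r\alpha^{d/2})^{1/d}+1$. The first output approaches $\pm\mathbf e_0$ and finds no component. At order four, isolated mistakes thus appear around $r=\alpha^{-2}$, but they remain a vanishing fraction up to $r=\alpha^{-3}$.

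Our results concern exact maximization in (2) and say nothing about its computational cost. The exact examples are overcomplete, as they must be, since linearly independent components are identifiable. For even $d\ge6$, Theorem 3.5 and Proposition 3.8 place the critical rank between the orders $\alpha^{-(d-1)}$ and $\alpha^{-d}$, and we have not closed this gap. For $d=3$, Theorem 3.7 concerns spectrally small perturbations rather than Gaussian noise, and we have not shown that deflation attains this limit. At odd orders a subtraction can increase the objective, so the proof of Theorem 3.5 does not carry over.
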